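# Fast Rates and Exact Recovery for Distribution-free Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inductive matrix completion under a rank constraint alone. The joint distribution of the user features, item features and bounded ratings is arbitrary, and the core matrix may have any norm. With $N$ samples, side information of dimension $d$ and rank $r$, known methods give excess square risk $d^2/N$ in polynomial time, or $rd\log(N)/N$ in exponential time.

(1) For every $k\le rd$, we give an estimator with excess risk $O(r^2d^2/(kN))$ whose running time is $d^{O(k)}$ times a polynomial. At $k=rd$ it attains the minimax rate $rd/N$, with no logarithmic factor.

(2) We obtain the same trade-off, up to a logarithm, for *exact* recovery under arbitrary sampling.

(3) Under a hardness hypothesis on Gaussian mixtures, the trade-off in (1) is optimal up to $d^{o(1)}$ at every fixed rank.

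The first result follows from a general theorem: a function class with Hilbert function $h$ can be learned at rate $k\,h(k)^{1/k}/N$ under every distribution.

## 1 Introduction

Inductive matrix completion (IMC) predicts the missing entries of a matrix from features of its rows and columns. A user with features $x\in\mathbb R^{d_1}$ and an item with features $y\in\mathbb R^{d_2}$ receive the prediction $x^\top My$, where the core matrix $M$ has rank at most $r$. Writing $d=\max(d_1,d_2)$, the model has $O(rd)$ parameters. One would like that many samples to suffice however the entries are sampled.

Ledent, Alves, Lei and Kloft [1] proved a bound of order $\sqrt{rd\log(d)/N}$ for their adjusted trace norm under arbitrary sampling. Their analysis leaves three questions.

- Their $r$ is a norm bound, which can be arbitrarily large for a matrix of rank one. What can be learned from the rank itself?
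- They observe that all the approximate recovery bounds they survey decay as $N^{-1/2}$. Can one obtain $1/N$?
- They mark distribution-free exact recovery as "N/A", and note that it has neither a definition nor a guarantee. What is possible there?

The difficulty is that $x$ and $y$ may be dependent. A low-rank form can then be enormous on most pairs and of order one on the pairs actually sampled, so a norm penalty says little about it. One can ignore the rank and regress on the $d_1d_2$ features $xy^\top$, or one can search exhaustively. To our knowledge, no algorithm running in time $2^{o(d)}$ was known to learn from $o(d^2)$ samples in this setting, even for $r=1$.

We make the following contributions.

1. We prove an excess risk bound of order $r^2d^2/(kN)$ at computational cost $d^{O(k)}$. At fixed rank, time $\exp(O(d^\beta))$ thus gives the rate $d^{2-\beta}\log(d)/N$.
2. We derive this from a bound for arbitrary function classes. It covers every model that is polynomial in its parameters, including tensor regression, phase retrieval and polynomial networks.
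3. We show that in the noiseless case, $O(r^2d^2\log(d)/(k\varepsilon))$ samples suffice to predict entries exactly, outside a set of probability $\varepsilon$.
4. We show that the exponent $2-\beta$ cannot be improved, conditionally on a hypothesis for which we prove a matching low-degree bound.

Section 2 reviews related work and Section 3 states the results. The proofs are in the appendices.

## 2 Related work

Distribution-free bounds for IMC were proved under norm constraints in [2, 1]. Exact recovery and low-noise guarantees were obtained under uniform sampling and incoherence [3, 4]; see also [5] for recent work on noisy IMC. Fast rates under non-uniform sampling are known when the distribution satisfies restricted strong convexity or a related condition [6, 7].

Without such conditions there are two baselines. The estimator of Forster and Warmuth [8], applied to $xy^\top$, has excess risk $O(d^2/N)$. Covering the truncated class and aggregating [9] gives $O(rd\log(N)/N)$.

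Table 1: Distribution-free guarantees for IMC.

| Method | Constraint on $M$ | Excess risk | Time |
|---|---|---|---|
| Adjusted trace norm [1] | norm | $\sqrt{rd\log(d)/N}$ | polynomial (convex losses) |
| Linear regression [8] | none | $d^2/N$ | polynomial |
| Covering [9] | rank | $rd\log(N)/N$ | exponential |
| Theorem 3.1, $k\le rd$ | rank | $r^2d^2/(kN)$ | $d^{O(k)}\cdot$ polynomial |

Sum-of-squares relaxations were used for tensor completion under uniform sampling by Barak and Moitra [10], and with fast rates by Foster and Risteski [11]. Trading time for equations by passing to higher-degree monomials is the idea of the XL algorithm [12]. Hsieh and Kothari [13] made such a trade-off rigorous for refuting *random* real polynomial systems, and our exponents agree with theirs. Spans of tensor powers of a variety are also central in [14].

Our estimator adapts greedy Q-aggregation [15], and its analysis uses offset Rademacher complexity [16]. The exact recovery algorithm is a version of halving [17] which counts dimensions instead of hypotheses. The lower bound turns a hidden degeneracy of the features into a hard regression problem, as was done for sparse regression in [18].

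## 3 Main results

**Notation.** We observe $N$ independent examples $(\xi,z)$ from an arbitrary distribution $\mathcal D$ with $z\in[-1,1]$. In IMC, $\xi=(x,y)$. This includes any way of sampling rows of side information matrices $X,Y$, and any noise that keeps the ratings in range. The risk is $l(f)=\mathbb E(f(\xi)-z)^2$. For $r\le\min(d_1,d_2)$, set

$$\mathcal F_r=\{(x,y)\mapsto x^\top My:\ \operatorname{rank}(M)\le r\}.$$

Estimators may be randomised and need not belong to $\mathcal F_r$. Running times are per prediction, for rational input of total bit length $B$. The letter $C$ denotes a universal constant.

### 3.1 Distribution-free fast rates

**Theorem 3.1.** *For every even $k\ge2$ there is an estimator $\hat f_k$, computable in time $(2d)^{O(k)}\operatorname{poly}(B)$, such that for every $\mathcal D$,*

$$\mathbb E\,l(\hat f_k)-\inf_{f\in\mathcal F_r}l(f)\le\frac CN\left(\frac{r^2d_1d_2}{k}+r(d_1+d_2)+k\right).\tag{1}$$

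**Remarks.** The model may be misspecified, and neither the features nor the functions $f$ need be bounded. For $k\asymp rd$ the bound is $O(rd/N)$. This is minimax optimal when $N\ge rd$, since $rd$ entries of $M$ can be chosen freely.

### 3.2 A bound in terms of the Hilbert function

For a class $\mathcal F$ of real functions, let $h(k)$ be the dimension of the linear span of the maps

$$\mathcal F\ni f\mapsto f(\xi_1)\cdots f(\xi_j),\qquad 0\le j\le k,\quad \xi_1,\dots,\xi_j\text{ arbitrary}.$$

We call $\mathcal F=\{f_\theta:\theta\in\mathbb R^p\}$ a *polynomial model of degree $s$* if each $f_\theta(\xi)$ is a polynomial of degree at most $s$ in $\theta$. An input $\xi$ is then given by the coefficients of that polynomial.

**Theorem 3.2.** *Let $0\in\mathcal F$ and let $k\ge2$ be even. For every $\mathcal D$, the estimator below satisfies*

$$\mathbb E\,l(\hat f_k)-\inf_{f\in\mathcal F}l(f)\le\frac{4000\,k\,h(k)^{1/k}}{N+1}.\tag{2}$$

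*For a polynomial model it is computable in time $(p+1)^{O(ks)}\operatorname{poly}(B)$.*

**Remarks.** A polynomial model has $h(k)\le\binom{p+ks}{p}$. For fixed $s$ and $k\le p$, the rate is therefore $O(p^s/(k^{s-1}N))$. Taking $k\asymp p\log(2s)$ gives $O(p\log(2s)/N)$, which extends the logarithm-free bound of [8] from linear models to polynomial ones. For a finite class, $h(k)\le|\mathcal F|$, and (2) recovers the optimal aggregation rate $\log|\mathcal F|/N$.

**The estimator.** Insert the query among the training inputs at a uniformly random position, giving $\xi_1,\dots,\xi_T$ with $T=N+1$. Identify each $f\in\mathcal F$ with its vector of values, and let $\mathcal V\subset\mathbb R^T$ be the set of these vectors. Let $\mathcal P_j$ be the space of restrictions to $\mathcal V$ of polynomials of degree at most $j$. Then $\dim\mathcal P_k\le h(k)$.

A *pseudo-expectation* is a linear map $L:\mathcal P_{2k}\to\mathbb R$ with $L1=1$ and $Lq^2\ge0$ for all $q\in\mathcal P_k$. Evaluation at a point of $\mathcal V$ is an example. We write $f$ for the variable ranging over $\mathcal V$, so that $Lf\in\mathbb R^T$. Let $\mathcal L$ be the set of pseudo-expectations with $L\|f\|^{2k}\le(200T)^k$, and put $\lambda=1/48$.

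1. Draw independent uniform signs $\sigma_t$ at the training positions, and set $\sigma_t=-1$ at the query. Put $w_t=(1+\sigma_t)z_t$, which does not require the label of the query. Start from $\mu=0\in\mathbb R^T$ and $v=0$.
2. For each power of two $\tau\in[1,200T]$, find $L\in\mathcal L$ minimising the following objective to within $1/4$:
$$J_\tau(L)=2\langle\mu-w,Lf-\mu\rangle+\tfrac18R_\tau(L),\qquad R_\tau(L)=\tau+\tau^{1-k}L\|f-\mu\|^{2k}.$$
3. If one of these solutions has $J_\tau(L)\le\lambda v-\frac12$, make the following update and return to Step 2:
$$(\mu,v)\leftarrow(1-\lambda)(\mu,v)+\lambda\big(Lf,\ 5R_\tau(L)\big).$$
4. Otherwise, output the query coordinate of $\mu$, truncated to $[-1,1]$.

**Remark on the proof technique.** The tensors $(f-c)^{\otimes k}$, $f\in\mathcal V$, span a space of dimension at most $h(k)$. Projecting powers of the noise onto such spaces bounds its correlation with $f-c$ in terms of $\|f-c\|$ alone, with no reference to the size of the parameters.

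For pseudo-expectations, this bound involves a moment of order $2k$, whereas the square loss only controls a second moment. Step 2 bridges the two by recentring the relaxation at the current iterate and trying every scale $\tau$.

Finally, Step 1 lets all quadratic terms be computed on the training inputs and the query together. We therefore never compare an empirical norm with a population norm, which is where assumptions on $\mathcal D$ usually enter.

### 3.3 Distribution-free exact recovery

Entries that are never sampled need not be identifiable. We therefore ask for exact predictions outside a set of small probability. In this subsection the labels equal $x^\top My$ and may be unbounded.

**Theorem 3.3.** *Let $p=r(d_1+d_2)$ and $2\le k\le p$. There is a deterministic algorithm which, in each round, receives $(x,y)$, makes a prediction and then sees the label. It uses $(2d)^{O(k)}$ arithmetic operations per round. For every $M$ of rank at most $r$ and every sequence of inputs, its prediction is exact in all but*

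$$K=\frac{18p^2}{k}\log\frac{2ep}{k}$$

*rounds. Consequently, under every distribution, $N$ samples yield a predictor with*

$$\mathbb P\big(\hat f(x,y)\ne x^\top My\big)\le K/(N+1),$$

*where the probability includes the draw of the sample.*

### 3.4 Optimality of the trade-off

Let $\mathcal Q=\mathcal N(0,I_d)$. For a unit vector $u$, obtain $\mathcal Q_u$ from $\mathcal Q$ by replacing the component along $u$ with

$$A=\sqrt{1-d^{-4}}\,\epsilon+d^{-2}\gamma,$$

where $\epsilon$ is a uniform sign and $\gamma$ is an independent standard Gaussian. Thus $\mathcal Q_u$ is an isotropic mixture of two Gaussians.

**Hypothesis H.** *Fix $\beta,\varepsilon\in(0,1)$. Given $d^{2-\beta-\varepsilon}$ samples, no algorithm running in time $\exp(O(d^\beta))$ distinguishes $\mathcal Q$ from $\mathcal Q_u$, for a hidden uniform $u$, with advantage bounded away from zero.*

The polynomial-time barrier near $d^2$ samples for such mixtures is studied in [19, 20]. The lattice algorithm of [21] requires exponentially small noise and does not apply here. Proposition C.1 proves the analogue of Hypothesis H for low-degree polynomials.

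**Theorem 3.4.** *Assume Hypothesis H. Fix $\beta,\varepsilon\in(0,1)$, let $d_1=d_2=d+1$, and let $4d^{2-\beta-\varepsilon}\le N\le d^{O(1)}$. No estimator running in time $\exp(O(d^\beta))$ has expected excess risk over $\mathcal F_1$ at most $d^{2-\beta-\varepsilon}/N$ for all $\mathcal D$ and all large $d$.*

Theorem 3.1 with $k\asymp d^\beta/\log d$ matches this bound up to $d^{o(1)}$, for every fixed rank.

## 4 Conclusion

We have shown that low rank alone suffices for fast rates and for exact recovery in IMC under arbitrary sampling, and we have quantified the computation required. The upper bounds are unconditional. Under Hypothesis H, the trade-off for fast rates is optimal at fixed rank, and a polynomial-time method needs some further assumption, such as the norm constraint of [1], to learn from $d^{2-\varepsilon}$ samples.

Our risk bounds hold in expectation. We leave open high-probability versions, and whether the factor $r^2$ in (1) is optimal when the rank grows.

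## A Proof of Theorems 3.1 and 3.2

Fix the inputs $\xi_1,\dots,\xi_T$. For a pseudo-expectation $L$ and $c\in\mathbb R^T$, define

$$\rho_L(c)=\big(L\|f-c\|^{2k}\big)^{1/(2k)}.$$

We use two elementary facts. First, $(Lq)^2\le Lq^2$ for $q\in\mathcal P_k$. Second, let $\phi$ be a univariate polynomial of degree at most $k$ that is nonnegative on $\mathbb R$. Then $\phi$ is a sum of squares, so $L\phi(q)\ge0$ for every $q\in\mathcal P_2$.

**Lemma A.1.** *For $q\in\mathcal P_2$ and $a,c\in\mathbb R^T$,*

$$(Lq)^k\le Lq^k,\qquad \|Lf-c\|\le\rho_L(c),\qquad \rho_L(c)\le2\max\big(\rho_L(a),\|a-c\|\big).$$

*Proof.* For the first inequality, take $\phi$ to be $t^k$ minus its tangent at $Lq$. The second follows from the first with $q=\|f-c\|^2$, since $\|Lf-c\|^2\le L\|f-c\|^2$.

For the third, put $F=\|f-c\|^2$ and $G=2\|f-a\|^2+2\|a-c\|^2$. Each of $F$, $G$ and $G-F=\|f-2a+c\|^2$ is a sum of squares of affine functions. Hence

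$$G^k-F^k=(G-F)\sum_{i<k}F^iG^{k-1-i}$$

is a sum of squares of elements of $\mathcal P_k$. Moreover, $(2t+2b)^k\le2^{2k-1}(t^k+b^k)$ for all real $t,b$. Therefore

$$LF^k\le LG^k\le2^{2k-1}\big(\rho_L(a)^{2k}+\|a-c\|^{2k}\big).\qquad\square$$

The next result is the main estimate.

**Proposition A.2.** *Fix $c\in\mathbb R^T$ and let $\gamma\sim\mathcal N(0,I_T)$. There is a function $\Gamma(\gamma)\ge0$ with $\mathbb E\,\Gamma^2\le\sqrt2\,k\,h(k)^{1/k}$ such that every pseudo-expectation $L$ satisfies*

$$\langle\gamma,Lf-c\rangle\le\Gamma\,\rho_L(c).$$

*Proof.* Put $\Delta=f-c$. Expand $t^k=\sum_ib_i\,\mathrm{He}_i(t)$ in Hermite polynomials. The sum runs over even $i\le k$, the $b_i$ are nonnegative, and

$$\sum_ib_i^2\,i!=(2k-1)!!\le k^k.$$

Let $W_i=\operatorname{span}\{(f-c)^{\otimes i}:f\in\mathcal V\}$. The coordinates of $\Delta^{\otimes i}$ belong to $\mathcal P_k$, so equality of row and column rank gives $\dim W_i\le h(k)$.

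Let $S_i$ be the orthogonal projection of the Hermite tensor $H_i(\gamma)$ onto $W_i$. Lemma D.2 gives $\mathbb E\|S_i\|^2\le i!\,h(k)$. It also gives the following identity on $\mathcal V$:

$$\langle\gamma,\Delta\rangle^k=\sum_ib_iq_i,\qquad q_i=\|\Delta\|^{k-i}\langle S_i,\Delta^{\otimes i}\rangle\in\mathcal P_k.$$

By Lagrange's identity, $\|S_i\|^2\|\Delta\|^{2k}-q_i^2$ is a sum of squares of elements of $\mathcal P_k$. Thus $|Lq_i|\le\|S_i\|\rho_L(c)^k$. Define $\Gamma^k=\sum_ib_i\|S_i\|$. By Lemma A.1,

$$\langle\gamma,Lf-c\rangle^k\le L\langle\gamma,\Delta\rangle^k\le\Gamma^k\rho_L(c)^k.$$

The sum has $k/2+1\le2^{k/2}$ terms, so Cauchy–Schwarz gives $\mathbb E\,\Gamma^k\le(2^{k/2}k^kh(k))^{1/2}$. Finally, $\mathbb E\,\Gamma^2\le(\mathbb E\,\Gamma^k)^{2/k}$. $\square$

Call $(\mu,v)$ *admissible* if there is a finitely supported distribution $\nu$ on pseudo-expectations such that

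$$\mu=\mathbb E_{L\sim\nu}Lf,\qquad v\ge\mathbb E_{L\sim\nu}\big[\rho_L(Lf)^2+\|Lf-\mu\|^2\big].$$

The set $\mathcal K$ of admissible pairs depends only on the inputs, and not on the labels or the signs. Lemma A.1 gives $\rho_L(c)^2\le4(\rho_L(Lf)^2+\|Lf-c\|^2)$. Averaging Proposition A.2 over $\nu$ therefore yields

$$\langle\gamma,\mu-c\rangle\le2\Gamma\sqrt{v+\|\mu-c\|^2}\qquad\text{for all }(\mu,v)\in\mathcal K.\tag{A.1}$$

**Lemma A.3.** *The estimator stops after at most $384T$ updates. Its final pair is admissible, and for every $g\in\mathcal V$,*

$$\|\mu-w\|^2+\lambda\big(v+\|\mu-g\|^2\big)\le\|g-w\|^2+1.\tag{A.2}$$

*Proof.* The initial pair is admissible, using evaluation at $0\in\mathcal V$.

Consider an update with solution $L$, and write $R=R_\tau(L)$. Since $t\le1+t^k$ for $t\ge0$, we have $\rho_L(\mu)^2\le R$. Lemma A.1 then gives

$$\|Lf-\mu\|^2\le R,\qquad\rho_L(Lf)^2\le4R.$$

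Replace $\nu$ with $(1-\lambda)\nu+\lambda\delta_L$. Its mean is the new $\mu$, and its second moment about that mean is at most its second moment about the old $\mu$. Hence the new pair is admissible.

The nonnegative quantity $Q=\|\mu-w\|^2+\lambda v$ starts at $\|w\|^2\le4T$. An update changes it by at most

$$\lambda\big[2\langle\mu-w,Lf-\mu\rangle+6\lambda R-\lambda v\big]=\lambda\big[J_\tau(L)-\lambda v\big]\le-\tfrac1{96}.$$

This bounds the number of updates. It also shows that throughout the run,

$$\|\mu-w\|\le2\sqrt T,\qquad\|\mu\|\le4\sqrt T,\qquad\lambda v\le4T.$$

At termination, $J_\tau\ge\lambda v-\frac34$ on all of $\mathcal L$, for each $\tau$ considered. Fix $g\in\mathcal V$ and put $\delta=\|g-\mu\|$. We claim that

$$2\langle\mu-w,g-\mu\rangle+\tfrac12\delta^2\ge\lambda v-1.\tag{A.3}$$

If $\delta>10\sqrt T$, the left side is at least $\delta(\delta/2-4\sqrt T)\ge10T$, which proves the claim.

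Otherwise $\|g\|^2\le196T$, so evaluation at $g$ belongs to $\mathcal L$. Let $\tau$ be the least power of two with $\tau\ge\max(1,\delta^2)$. Then $\tau\le200T$, and for evaluation at $g$ we have $R_\tau\le2\tau\le4\delta^2+2$. The termination condition gives (A.3).

Substituting (A.3) into $\|g-w\|^2-\|\mu-w\|^2=\delta^2+2\langle\mu-w,g-\mu\rangle$ proves (A.2). $\square$

**Proof of Theorem 3.2: the risk bound.** Let $\Phi$ be truncation to $[-1,1]$, and put $l_t(a)=(\Phi(a)-z_t)^2$.

Imagine running the procedure on $T$ independent examples with all $T$ signs uniform. Conditioning on $\sigma_t=-1$ reproduces the actual estimator with the query at position $t$. Hence

$$\mathbb E\,l(\hat f_k)=\frac1T\,\mathbb E\sum_t(1-\sigma_t)\,l_t(\mu_t).\tag{A.4}$$

Fix $g\in\mathcal F$ and condition on the $T$ examples. Write $D=v+\|\mu-g\|^2$. Since $w_t-z_t=\sigma_tz_t$, inequality (A.2) gives

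$$\sum_tl_t(\mu_t)\le\|\mu-z\|^2\le\|g-z\|^2+1+2\sum_t\sigma_tz_t(\mu_t-g_t)-\lambda D.$$

Put $\psi_t(a)=2z_t(a-g_t)-l_t(a)$. Then

$$\sum_t(1-\sigma_t)l_t(\mu_t)\le\|g-z\|^2+1+\sup_{(\mu,v)\in\mathcal K}\Big[\sum_t\sigma_t\psi_t(\mu_t)-\lambda D\Big].$$

Each $\psi_t$ is $6$-Lipschitz. We apply Lemma D.1, then Jensen's inequality with $\gamma_t=\sigma_t|\gamma_t|$, and then (A.1) with $c=g$. The expected supremum is at most

$$\begin{aligned}
\mathbb E_\sigma\sup_{\mathcal K}\big[6\langle\sigma,\mu-g\rangle-\lambda D\big]
&\le\mathbb E_\gamma\sup_{\mathcal K}\big[6\sqrt{\pi/2}\,\langle\gamma,\mu-g\rangle-\lambda D\big]\\
&\le\mathbb E_\gamma\sup_{D\ge0}\big[12\sqrt{\pi/2}\;\Gamma\sqrt D-\lambda D\big]\\
&=864\pi\,\mathbb E\,\Gamma^2\le3840\,k\,h(k)^{1/k}.
\end{aligned}$$

Now average over the examples, use $\mathbb E\|g-z\|^2=T\,l(g)$ in (A.4), and take the infimum over $g$. This proves (2).

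**The running time.** For a polynomial model, identify elements of $\mathcal P_{2k}$ with polynomials in $\theta$ of degree at most $2ks$. Choose among the coordinates $f_t$ a basis of their span. Among the monomials in these coordinates, choose bases of $\mathcal P_k$ and $\mathcal P_{2k}$ containing $1$. This is linear algebra in dimension $(p+1)^{O(ks)}$.

Represent $L$ by its values on the second basis. Then $\mathcal L$ is described by $L1=1$, one positive semidefinite constraint and one linear inequality.

This set is bounded. Indeed, by Cauchy–Schwarz, the value of $L$ on any monomial in $f$ of degree at most $2k$ has absolute value at most

$$\max_{i\le k}L\|f\|^{2i}\le1+(200T)^k.$$

The set also has an explicit interior point within $\{L1=1\}$. Expectation over a standard Gaussian $\theta$ has rational moments and is positive definite on $\mathcal P_k$. Mixing it, with small enough weight, into evaluation at $0\in\mathcal V$ gives a strictly feasible point. That point, and the radius of a ball around it in $\mathcal L$, have bit length $(p+1)^{O(ks)}\operatorname{poly}(B)$.

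Lemma D.3 therefore solves Step 2 within the stated time. The set $\mathcal L$ is the same at every iteration, and $\mu$ stays bounded. We can thus move each solution slightly towards the interior point and round it to a fixed grid, so bit lengths grow only linearly with the number of updates. There are $O(T\log T)$ programs in total. $\square$

**Proof of Theorem 3.1.** Write $M=UV^\top$ with $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$. This is a polynomial model with $s=2$ and $p\le2d^2$. A product of at most $k$ predictions has degree at most $k$ in each of $U$ and $V$. Hence

$$h(k)\le\binom{rd_1+k}{k}\binom{rd_2+k}{k}\le\left(\frac{e^2(rd_1+k)(rd_2+k)}{k^2}\right)^k.$$

Substitution into (2) gives (1). $\square$

## B Proof of Theorem 3.3

Write $M=UV^\top$ and $\theta^*=(U,V)\in\mathbb R^p$. Each input specifies a quadratic polynomial $f$, and its label is $f(\theta^*)$.

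Let $\Pi_i$ be the space of polynomials in $\theta$ of degree at most $i$. Call a subspace $I\subset\Pi_k$ *closed* if $\theta_aq\in I$ for every coordinate $\theta_a$ and every $q\in I\cap\Pi_{k-1}$. Let $A_i=\Pi_i/(I\cap\Pi_i)$, regarded as a subspace of $A_k$. We need the following weak form of Macaulay's growth bound.

**Lemma B.1.** *If $I$ is closed, then $i\dim A_i\le(p+i)\dim A_{i-1}$ for $1\le i\le k$.*

*Proof.* Fix a graded monomial order. Call a monomial *standard* if it is not the leading monomial of an element of $I$. There are $\dim A_i$ standard monomials of degree at most $i$. By closedness, their divisors are standard.

Let each such monomial $\theta^\alpha$ send weight $\alpha_a$ to $\theta^\alpha/\theta_a$ for every $a$ with $\alpha_a>0$, and weight $i-|\alpha|$ to itself. It sends total weight $i$. Every recipient $\theta^\beta$ of positive weight is standard and has degree at most $i-1$. It receives at most

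$$\sum_a(\beta_a+1)+i-|\beta|=p+i.\qquad\square$$

**The algorithm.** Maintain a closed space $I$ of polynomials vanishing at $\theta^*$, starting from $\{0\}$.

By closedness, multiplication by the current $f$ defines a linear map $A_{k-2}\to A_k$. Compose it with any projection onto $A_{k-2}$ to obtain an endomorphism $F$. If the characteristic polynomial of $F$ has a root of multiplicity greater than $\frac12\dim A_{k-2}$, predict that root. It is unique and real, and square-free factorisation finds it. Otherwise predict $0$.

After a mistake with label $z$, add $(f-z)\Pi_{k-2}$ to $I$ and take the closure. All the new polynomials vanish at $\theta^*$. Each round uses $\operatorname{poly}(\dim\Pi_k)$ arithmetic operations.

**The analysis.** On a mistake, $z$ has multiplicity at most $\frac12\dim A_{k-2}$ as an eigenvalue of $F$. Thus $F-z$ has rank at least $\frac12\dim A_{k-2}$, and so does multiplication by $f-z$. By Lemma B.1, the update reduces $\dim A_k$ by at least

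$$\frac12\dim A_{k-2}\ge\frac12\Big(1+\frac p{k-1}\Big)^{-2}\dim A_k\ge\frac{k^2}{18p^2}\dim A_k.$$

Initially $\dim A_k=\binom{p+k}k\le(2ep/k)^k$. The dimension never reaches zero, because $1\notin I$. Hence there are at most $K$ mistakes.

For the last assertion, train on a prefix of the sample whose length is uniform on $\{0,\dots,N\}$. The probability of error equals the expected fraction of mistakes in $N+1$ rounds. $\square$

## C Proof of Theorem 3.4

Suppose such an estimator exists. From a sample $g\in\mathbb R^d$ of the testing problem, draw an independent uniform sign $z$ and form the example with label $z$ and features

$$x=y=\big((1+z/d)\,g,\ 1\big).$$

Put $\eta=4d^{2-\beta-\varepsilon}/N$. Let $\mathcal D$ produce such an example with probability $\eta$, and the example $x=y=0$, $z=0$ otherwise.

Train on $N$ examples from $\mathcal D$. Then query one further example of the first kind, and accept if $z\hat f(x,y)>0$. With probability $1-o(1)$, this uses at most $d^{2-\beta-\varepsilon/2}$ samples of the testing problem.

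*Under $\mathcal Q_u$.* Take the rank-one matrix $M=\frac d2(u,-1)(u,1)^\top$. With $A=\langle u,g\rangle$,

$$x^\top My=zA^2+\frac{A^2}{2d}+\frac d2(A^2-1).$$

Since $\mathbb E(A^2-1)^2=O(d^{-4})$, its risk is $O(\eta d^{-2})$. This remains true if the features are rounded to a sufficiently fine inverse-polynomial precision.

The estimator has expected excess risk at most $\eta/4$. Its expected squared error on our query is therefore at most $\frac14+o(1)$. Rejection entails squared error at least $1$, so we accept with probability at least $\frac34-o(1)$.

*Under $\mathcal Q$.* Given $z=\pm1$, the first $d$ features have law $\mathcal N(0,(1\pm1/d)^2I_d)$. The Kullback–Leibler divergence between these two laws is $O(1/d)$, so their total variation distance is $o(1)$. The query is independent of the training set. We therefore accept with probability at most $\frac12+o(1)$.

The test has advantage $\frac14-o(1)$, contradicting Hypothesis H. $\square$

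The following unconditional statement supports the exponent in the hypothesis. It is a standard type of computation; compare [19, 20].

**Proposition C.1.** *Let $\Lambda$ be the likelihood ratio of $\mathbb E_u\mathcal Q_u^{\otimes n}$ with respect to $\mathcal Q^{\otimes n}$. Let $\Lambda^{\le k}$ be the part of its Hermite expansion of degree at most $k$. If $k\le n$ and $kn=o(d^2)$, then $\|\Lambda^{\le k}\|^2=1+o(1)$.*

*Proof.* Put $a_i=\mathbb E\,\mathrm{He}_i(A)/\sqrt{i!}$ and $\phi(t)=\sum_ia_i^2t^i$. For independent uniform $u,u'$, Hermite orthogonality gives

$$\|\Lambda^{\le k}\|^2=\sum_{m\le k}\mathbb E\langle u,u'\rangle^m\;[t^m]\phi(t)^n.$$

We have $a_i=(1-d^{-4})^{i/2}\,\mathbb E\,\mathrm{He}_i(\epsilon)/\sqrt{i!}$. Thus $a_1=a_2=a_3=0$, and $a_i^2\le2$ by Lemma D.2. It follows that $\phi(t)\le1+4t^4$ on $[0,\frac12]$.

Evaluating at $t=(m/(16n))^{1/4}$ gives $[t^m]\phi^n\le(16en/m)^{m/4}$. Since $\mathbb E\langle u,u'\rangle^m\le(m/d)^{m/2}$,

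$$\|\Lambda^{\le k}\|^2\le1+\sum_{m=4}^k\left(\frac{16e\,mn}{d^2}\right)^{m/4}=1+o(1).\qquad\square$$

## D Low-level lemmas

The results in this section are known.

**Lemma D.1** (Contraction [22]). *Let $c,g_t,h_t$ be real functions on a set $\Theta$, with $|g_t(\theta)-g_t(\theta')|\le|h_t(\theta)-h_t(\theta')|$ for all $t,\theta,\theta'$. For independent uniform signs $\sigma_t$,*

$$\mathbb E\sup_\theta\Big[c(\theta)+\sum_t\sigma_tg_t(\theta)\Big]\le\mathbb E\sup_\theta\Big[c(\theta)+\sum_t\sigma_th_t(\theta)\Big].$$

**Lemma D.2** (Hermite tensors). *Let $\mathrm{He}_i$ be the monic Hermite polynomials for the standard Gaussian measure. There are symmetric tensors $H_i(\gamma)$ such that $\langle H_i(\gamma),u^{\otimes i}\rangle=\mathrm{He}_i(\langle\gamma,u\rangle)$ for every unit vector $u$. For standard Gaussian $\gamma$ and every symmetric tensor $S$,*

$$\mathbb E\langle H_i(\gamma),S\rangle^2=i!\,\|S\|^2.$$

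*Moreover, Cramér's inequality gives $|\mathrm{He}_i(t)|\le1.09\sqrt{i!}\,e^{t^2/4}$.*

**Lemma D.3** (Ellipsoid method [23]). *Suppose a convex set described by rational linear matrix inequalities contains a given rational ball and lies in another. Then a feasible rational point that minimises a rational linear objective to within $\varepsilon$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*
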